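# Universal entanglement distillation in unbounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed dimension, the best rate at which one protocol distills entanglement from every state of a family is the minimum distillable entanglement on the closure of the family. We ask which norm defines this closure when the dimension is unbounded. For every family of finite-dimensional bipartite states that is invariant under local unitaries, the answer is the operator norm. The optimal rate, with error vanishing uniformly in the state and the dimension, is the limit as $\varepsilon\to0$ of the infimum of the distillable entanglement within operator-norm distance $\varepsilon$ of the family. The trace norm gives the wrong value in general, and the right one if the entropy of the states is bounded. We also consider $n$ copies of an unknown $d\times d$ state whose singlet fraction is at least a fixed $f>0$. The optimal worst-case yield is $(f+o(1))\,n\log\min\{d,\sqrt n\}$ ebits as $n,d\to\infty$ at any relative speed.

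***Introduction.***— Entanglement distillation turns noisy shared states into ebits by local operations and classical communication (LOCC) [1]. Tirone, Mele, Giovannetti and Lami [2], and independently Takagi et al. [3], recently showed that the distillable entanglement $E_D$ can be attained without knowing the state. Ref. [2] also determined the rate that a single protocol can guarantee on a family $\mathcal X$:
$$\hat E_D(\mathcal X)=\min_{\rho\in\bar{\mathcal X}}E_D(\rho).\tag{1}$$
The dimension is fixed there. Tomography is therefore affordable, and all norms give the same closure $\bar{\mathcal X}$.

Neither remains true when the dimension far exceeds the number of copies. Does Eq. (1) survive, and for which norm? We prove that it survives for the *operator norm*, for all families with no preferred local bases. Thus eigenvectors of the state with very small eigenvalues are useless, whatever their total weight and entanglement. The remainder can be distilled at the full two-way rate without learning the state.

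Earlier work shows that ignorance is costly in high dimension. For pure states, which admit the universal protocol of Matsumoto and Hayashi [4], this follows from pseudoentanglement [5] and was quantified by Leone et al. [6]. The closest results for mixed states are due to Rizzo et al. [7] and Utsumi et al. [8]. With polynomially many copies in the number of qubits, their one-way protocols attain a Rényi coherent information, up to a logarithmic cap, on states that have polynomial rank or are close to such states in trace distance. Ref. [8] constructs families on which this is optimal, and high-rank families that yield nothing. Our formula is exact for every invariant family and needs no rank assumption, in the regime where the number of copies is independent of the dimension. Our second theorem allows any relative growth of copies and dimension, and covers states that are far from low rank and have negative coherent information.

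***Preliminaries.***— States act on $\mathbb C^d\otimes\mathbb C^d$ for some finite $d$. We write $\Phi$ for an ebit and $\|\cdot\|_\infty$ for the operator norm. Logarithms are binary, and errors are measured in trace distance.

A *family* is a nonempty set $\mathcal X$ of states, possibly of different dimensions. It is *invariant* if it is closed under $\rho\mapsto\rho_{U,V}:=(U\otimes V)\rho(U\otimes V)^\dagger$. Any promise phrased through entanglement measures, ranks or entropies is of this kind. We keep the definition of Ref. [2],
$$\hat E_D(\mathcal X):=\sup\Big\{R\ge0:\ \lim_{n\to\infty}\inf_{\Lambda_n}\sup_{\rho\in\mathcal X}\tfrac12\big\|\Lambda_n(\rho^{\otimes n})-\Phi^{\otimes\lceil Rn\rceil}\big\|_1=0\Big\},$$
where $\Lambda_n$ now consists of one LOCC map for each dimension. We also set
$$E_\varepsilon(\rho):=\inf\{E_D(\sigma):\ \|\sigma-\rho\|_\infty\le\varepsilon\},$$
where $\sigma$ ranges over states on the same space as $\rho$.

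***Unknown local bases.***— By Schur–Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda V^d_\lambda\otimes[\lambda]$, where $[\lambda]$ is an irreducible representation of the symmetric group $\mathfrak S_n$. Let $\mathcal S_n$ be the channel that measures $\lambda$ and discards $V^d_\lambda$, as in Ref. [4]. Its output space $\bigoplus_{\lambda\vdash n}[\lambda]$ does not depend on $d$. The state
$$\Omega_n(\rho):=(\mathcal S_n\otimes\mathcal S_n)(\rho^{\otimes n})$$
describes what Alice and Bob hold when their local bases are unknown. The operator norm enters through the following estimate.

**Lemma 1 (Operator-norm continuity).** *If $\rho_A=\sigma_A$ and $\rho_B=\sigma_B$, then, in every dimension,*
$$\|\Omega_n(\rho)-\Omega_n(\sigma)\|_1\le n^3\|\rho-\sigma\|_\infty .$$

***Worst-case distillation in unbounded dimension.***— Our main result is the following.

**Theorem 2 (Operator-norm formula).** *For every invariant family $\mathcal X$,*
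$$\hat E_D(\mathcal X)=\lim_{\varepsilon\to0}\ \inf_{\rho\in\mathcal X}E_\varepsilon(\rho).\tag{2}$$
*The inequality $\ge$ holds for every family.*

In a fixed dimension this reduces to Eq. (1). To see that the norm matters, consider all local-unitary rotations of the states $\Phi\otimes\mathbb 1_{A'B'}/D^2$, $D\in\mathbb N$. Every state near this family in trace norm contains an almost perfect ebit. In operator norm, however, these states approach the maximally mixed states, so $\hat E_D=0$. Without the rotations the rate is $1$, so equality in Eq. (2) does require invariance.

All proofs are in the Supplemental Material, and we outline the argument here. Its main tool is a filter that selects the large eigenvalues of an unknown state by comparing each copy with a small pool of other copies. The filter is a variant of quantum principal component analysis [9]. It preserves the average state of the pool exactly, so the pool can be reused indefinitely.

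There are two cases. Suppose first that $\rho$ has appreciable overlap with a vector whose Schmidt coefficients are all tiny. Filtering the joint state then costs a bounded number of ebits per copy and returns far more, so $\rho$ limits neither side of Eq. (2). Otherwise, local filtering leaves a *core* of bounded dimension, to which Eq. (1) applies. From the core one can rebuild $\rho$ up to a small operator-norm error, with the exact marginals. By Lemma 1, nothing usable was lost in passing to the core.

The two norms can disagree only on highly mixed states.

**Corollary 3.** *If $\mathcal X$ is invariant and $\sup_{\rho\in\mathcal X}S(\rho_{AB})<\infty$, then Eq. (2) also holds with the trace norm in the definition of $E_\varepsilon$.*

***Distillation from a singlet-fraction promise.***— The first case above leads to a sharp law. The singlet fraction of a state is its largest overlap with a maximally entangled vector.

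**Theorem 4 (Optimal yield).** *Fix $f\in(0,1]$ and $\varepsilon\in(0,1)$. Let $m(n,d)$ be the largest number of ebits that one LOCC map produces, with error at most $\varepsilon$, from $n$ copies of every $d\times d$ state of singlet fraction at least $f$. As $\min\{n,d\}\to\infty$,*
$$m(n,d)=(f+o(1))\;n\log\min\{d,\sqrt n\}.$$

For a known isotropic state, the asymptotic rate is $(f+o(1))\log d$ [10]. Theorem 4 shows that $d^{2-o(1)}$ copies are necessary and sufficient to reach this value universally. Tomography needs order $d^4$ copies, even with global measurements [11]. For $f<1/2$ and large $d$, the isotropic state has negative coherent information, so the guarantees of Refs. [7, 8] give nothing for it.

***Discussion.***— For invariant families, removing the dimension bound from universal distillation costs exactly an operator-norm smoothing of $E_D$. Alice and Bob never need a description of their high-dimensional state.

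Theorem 2 gives no explicit number of copies, since it inherits the unknown speed of convergence in the definition of $E_D$. We also make no claim of computational efficiency. It remains open to find an exact formula for general invariant families when the number of copies grows with the dimension, and to treat more than two parties.

---

# Supplemental Material

## I. Preliminaries

The function $E_D$ is an LOCC monotone and satisfies $E_D(\rho^{\otimes n})=nE_D(\rho)$. It is also superadditive on correlated systems, $E_D(\omega_{12})\ge E_D(\omega_1)+E_D(\omega_2)$, because a state whose marginals are near pure targets is near their product. We use four further known results.

**(A)** On each fixed finite-dimensional space, $E_D$ is continuous [12, Theorem 1.2], and hence uniformly continuous. Together with Eq. (1), which is [2, Theorem 4], this gives $\hat E_D(\mathcal X)=\inf_{\mathcal X}E_D$ for every family of fixed dimension.

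**(B)** $E_D(\rho\otimes\Phi^{\otimes c})\le E_D(\rho)+c$ [12, Lemma 2.2].

**(C)** Let $0<\gamma<1/4$. One LOCC map turns $N$ copies of any state within distance $\gamma$ of $\Phi^{\otimes\ell}$ into at least $N[(1-4\gamma)\ell-3]$ ebits, with error at most $e^{-2N\gamma^2}+2^{-N\gamma}$. This is isotropic twirling followed by hashing [1], using the finite-block estimate in the supplement of [2] with $q_0=1-\gamma$ and $t=\gamma$. In particular, such a state has $E_D\ge(1-4\gamma)\ell-3$.

**(D)** From one copy of a known state $\omega_{AB}$, LOCC can extract $\ell$ ebits with error at most
$$2\Big(2\sqrt{2^\ell\operatorname{rank}\omega\,\operatorname{Tr}\omega_B^2}+2^{\ell+1}/\dim A\Big)^{1/2}$$
[13, Propositions 3 and 4].

Write $d_\lambda=\dim[\lambda]$. Let $\mathcal R^K_n$ be the channel that reads $\lambda$ and attaches the maximally mixed state of $V_\lambda^K$. It outputs a fixed state if $\lambda$ has more than $K$ rows. On $(\mathbb C^K)^{\otimes n}$, the composition $\mathcal R^K_n\mathcal S_n$ is the Haar twirl. Hence $\Omega_n(\rho)$ and
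$$\bar\rho_n:=\int\rho_{U,V}^{\otimes n}\,dU\,dV$$
are interconvertible by local channels. Define
$$e_n(\rho):=\tfrac1nE_D(\Omega_n(\rho))=\tfrac1nE_D(\bar\rho_n).$$
Monotonicity and superadditivity give
$$e_k(\rho)\le e_{kl}(\rho)\le E_D(\rho)\qquad(k,l\in\mathbb N).\tag{S1}$$

**Lemma S1.** *Every family satisfies $\hat E_D(\mathcal X)\ge\sup_k\inf_{\rho\in\mathcal X}e_k(\rho)$. Equality holds if $\mathcal X$ is invariant.*

*Proof.* Apply $\mathcal S_k\otimes\mathcal S_k$ to blocks of $k$ copies. The family $\Omega_k(\mathcal X)$ has fixed dimension, so (A) gives the inequality.

Conversely, a protocol of rate $R$ and error $\gamma$ on an invariant family has error at most $\gamma$ on each $\bar\rho_n$. By (C), $e_n(\rho)\ge(1-4\gamma)R-3/n$ throughout $\mathcal X$. Let $n\to\infty$ and $\gamma\to0$. ∎

Finally, for $T\ge1$ define
$$F_T(\rho):=\max\big\{\langle v|\rho|v\rangle:\ \|v\|\le1,\ \text{all squared Schmidt coefficients of }v\text{ are}\le1/T\big\}.$$
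This function is invariant under local unitaries, nonincreasing in $T$, and $1$-Lipschitz in operator norm. On $d\times d$ states, $F_d$ is at least the singlet fraction.

## II. Proof of Lemma 1 of the main text

Let $\mathfrak G=\mathfrak S_n\times\mathfrak S_n$ act by permuting Alice's and Bob's systems separately. Its group algebra is $\bigoplus_{\lambda,\mu}\operatorname{End}([\lambda]\otimes[\mu])$. Equip it with the operator norm of the regular representation, which is the maximum over these blocks. Since $\Omega_n$ is block diagonal,
$$\|\Omega_n(\rho)-\Omega_n(\sigma)\|_1=\max_{Z\in\mathbb C[\mathfrak G],\ \|Z\|\le1}\big|\operatorname{Tr}[Z(\rho^{\otimes n}-\sigma^{\otimes n})]\big| .$$
Put $\Delta=\rho-\sigma$. The difference $\rho^{\otimes n}-\sigma^{\otimes n}$ telescopes into $n$ terms $\Delta_i\otimes\xi$, where $\Delta_i$ acts on copy $i$ and $\xi$ is a state of the other copies.

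Fix $i$, and let $\mathfrak H\subset\mathfrak G$ be the subgroup fixing $i$ on both sides. The elements $t_{jl}=(i\,j)_A(i\,l)_B$, with $1\le j,l\le n$, represent its cosets. Therefore
$$Z=\sum_{j,l}Z_{jl}\,t_{jl},\qquad Z_{jl}\in\mathbb C[\mathfrak H].$$
In the regular representation, $Z_{jl}$ is the compression of $Zt_{jl}^{-1}$ to $\ell^2(\mathfrak H)$. Hence $\|Z_{jl}\|\le1$, and this bound persists in every unitary representation. As $Z_{jl}$ does not act on copy $i$,
$$\big|\operatorname{Tr}[Z_{jl}t_{jl}(\Delta_i\otimes\xi)]\big|=\big|\operatorname{Tr}[Z_{jl}\operatorname{Tr}_i(t_{jl}\Delta_i)\,\xi]\big|\le\|\operatorname{Tr}_i(t_{jl}\Delta_i)\|_\infty .$$
If $j\ne i$ and $l\ne i$, the last operator is $\Delta$ acting on $A_jB_l$, as one checks on product operators. Otherwise it vanishes, because both marginals of $\Delta$ are zero. Summing over $i,j,l$ proves the lemma. ∎

## III. A reusable spectral filter

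Fix $\tau\in(0,1/2]$. Let $\varphi(x)$ equal $0$ for $x\le\tau$ and $\pi/2$ for $x\ge2\tau$, and interpolate linearly in between. Put $g=\sin\varphi$. For a Hermitian operator $X$, define the isometry
$$W(X):=\sin\varphi(X)\otimes|1\rangle+\cos\varphi(X)\otimes|0\rangle .$$
Measuring the added qubit gives a test, which *accepts* on outcome $1$.

The *ideal filter* for a system $0$ in state $\xi$ is $W(\xi_0)$. To imitate it without knowing $\xi$, take a *pool* of $L$ further copies and apply $W(M)$, where
$$M:=\frac1L\sum_{j=1}^L(0\,j).$$
The use of swaps as a substitute for $\xi$ is familiar from Ref. [9] and from the representation theory of the infinite symmetric group [14].

**Lemma S2.** *Let $\Psi$ be a unit vector whose marginal on systems $0,\dots,L$ is $\Xi=\xi^{\otimes(L+1)}$. Then $W(M)\Psi$ has the same marginal, and*
$$\|W(M)\Psi-W(\xi_0)\Psi\|\le\frac{2}{\tau\sqrt L}.$$

*Proof.* The operators $\sin\varphi(M)$ and $\cos\varphi(M)$ commute with $\Xi$, and their squares sum to $\mathbb 1$. This proves the first claim.

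Let $P_x$ and $Q_y$ be the spectral projectors of $M$ and $\xi_0$. The operators $P_xQ_y\Xi^{1/2}=P_x\Xi^{1/2}Q_y$ are mutually orthogonal in the Hilbert–Schmidt inner product. The map $x\mapsto(\sin\varphi(x),\cos\varphi(x))$ has Lipschitz constant $\pi/(2\tau)<2/\tau$. The squared distance is therefore at most
$$\frac4{\tau^2}\sum_{x,y}(x-y)^2\|P_xQ_y\Xi^{1/2}\|_2^2=\frac4{\tau^2}\operatorname{Tr}[(M-\xi_0)^2\,\Xi].$$
For $j\ne j'$, each of $(0\,j)(0\,j')$, $(0\,j)\xi_0$ and $\xi_0^2$ has expectation $\operatorname{Tr}\xi^3$ in $\Xi$. So the last trace equals $(1-\operatorname{Tr}\xi^3)/L\le1/L$. ∎

After one use, the pool again has marginal $\xi^{\otimes L}$ and is independent of all untouched copies. The lemma therefore applies at every step when one pool tests many copies in succession.

## IV. The core of a state

Let $K\ge2$ be an integer and take $\tau=K^{-2}$. Put $G_A=g(\rho_A)$, $G_B=g(\rho_B)$ and $G=G_A\otimes G_B$. Each factor has rank at most $K^2$. With a local erasure symbol $\perp$, the *core* of $\rho$ is
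$$c_K(\rho):=G\rho G\ \oplus\ (1-\operatorname{Tr}G\rho G)\,|{\perp\perp}\rangle\langle{\perp\perp}| .$$
Its local dimension is at most $K^2+1$. We first show that its entanglement is accessible without knowledge of the bases.

**Lemma S3.** *For all $K\ge2$ and $0<R'<R$, there is $k$ such that, in every dimension, $E_D(c_K(\rho))\ge R$ implies $e_k(\rho)\ge R'$.*

*Proof.* Fix $R''\in(R',R)$ and $\gamma\in(0,1/8)$. By (A), for all large $m$ there is an LOCC map $\Lambda$ that produces $\lceil R''m\rceil$ ebits, with error at most $\gamma$, from $m$ copies of any state with local dimension $K^2+1$ and $E_D\ge R$.

Take $k=L+Nm$ copies of $\rho$. Each party uses its halves of the first $L$ copies as a pool and tests its other systems in order. They then replace by $\perp\perp$ every pair that either of them rejected.

Consider one of the $N$ blocks of $m$ tested copies. Replace its $2m$ tests by ideal filters one at a time, starting from the first. An ideal filter acts on neither the pools nor the other tested systems, so Lemma S2 applies to each replacement. The block is thus within $4m/(\tau\sqrt L)$ of $c_K(\rho)^{\otimes m}$. Choose $L$ so that this is at most $\gamma$.

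Next, each party applies $\mathcal R^{K^2}_s\mathcal S_s$ to its $s$ surviving systems in the block. The channel $\mathcal S_s$ is unchanged if one isometry is first applied to each of its inputs. On $(\operatorname{supp}G_A)^{\otimes s}$, Alice's operation therefore acts as the $s$-th tensor power of a Haar-random isometry into $\mathbb C^{K^2}$. The same holds for Bob.

So $c_K(\rho)^{\otimes m}$ becomes a mixture of $m$-th tensor powers of states locally isometric to $c_K(\rho)$, all on a fixed space of local dimension $K^2+1$. Applying $\Lambda$ to the actual block gives $\lceil R''m\rceil$ ebits with error at most $2\gamma$.

The same procedure works for every $\rho_{U,V}$, and hence on $\bar\rho_k$. Superadditivity and (C) give
$$e_k(\rho)\ge\frac{N[(1-8\gamma)R''m-3]}{L+Nm}.$$
This exceeds $R'$ if we take $\gamma$ small, then $m$ large, then $L$ as above, and finally $N$ large. ∎

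We next show that the core approximately reproduces $\rho$ when $F_K(\rho)$ is small.

**Lemma S4.** *There is a state $\sigma$, obtainable from $c_K(\rho)$ by LOCC, with $\sigma_A=\rho_A$, $\sigma_B=\rho_B$ and*
$$\|\sigma-\rho\|_\infty\le4\sqrt{F_K(\rho)}+8/\sqrt K .$$

*Proof.* Let $t_A=\operatorname{Tr}[(\mathbb 1-G_A^2)\rho_A]$ and $\alpha=(\mathbb 1-G_A^2)\rho_A/t_A$. If $t_A=0$, let $\alpha$ be any state. Then $t_A\|\alpha\|_\infty\le2\tau$, and the channel
$$\mathcal N_A(X)=G_AXG_A+\operatorname{Tr}[(\mathbb 1-G_A^2)X]\,\alpha$$
fixes $\rho_A$. Define $t_B$, $\beta$ and $\mathcal N_B$ in the same way. The state $\sigma=(\mathcal N_A\otimes\mathcal N_B)(\rho)$ has the required marginals, and
$$\sigma=G\rho G+\alpha\otimes Y_B+Y_A\otimes\beta,$$
with $Y_A,Y_B\ge0$, $\operatorname{Tr}Y_B=t_A$ and $\operatorname{Tr}Y_A\le t_B$. The sum of the last two terms is separable, so it can be prepared on the outcome $\perp\perp$. Its norm is at most $4\tau$.

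It remains to compare $G\rho G$ with $\rho$. Let $Q_A$ project onto the eigenvalues of $\rho_A$ below $2\tau$, and define $Q_B$ likewise. Take a unit vector $v=Q_Av$, and write $v=v'+v''$, where $v'$ consists of the $K$ largest Schmidt terms.

The squared Schmidt coefficients of $v''$ are at most $1/K$, so $\langle v''|\rho|v''\rangle\le F_K(\rho)$. Moreover, $v'=P_Av'$ for a projector $P_A\le Q_A$ of rank at most $K$, so $\langle v'|\rho|v'\rangle\le\operatorname{Tr}P_A\rho_A\le2/K$. Hence
$$\|Q_A\sqrt\rho\|_\infty\le\sqrt{F_K(\rho)}+\sqrt{2/K},$$
and the same bound holds for $Q_B$. Since $\mathbb 1-G=(\mathbb 1-G_A)Q_A+G_A(\mathbb 1-G_B)Q_B$,
$$\|\rho-G\rho G\|_\infty\le2\|(\mathbb 1-G)\sqrt\rho\|_\infty\le4\sqrt{F_K(\rho)}+4\sqrt{2/K}.$$
Adding $4\tau=4/K^2$ proves the claim. ∎

## V. States that overlap a highly entangled vector

**Lemma S5 (Assisted distillation).** *For $0<\delta<f\le1$ there is an integer $C$ with the following property. Whenever $T^2\le k\le T^3$, an LOCC protocol that consumes $Ck$ ebits turns $k$ copies of any state with $F_T(\rho)\ge f$ into $\lceil(f-\delta)k\log T\rceil$ ebits. The protocol does not depend on $\rho$. Its error tends to zero as $T\to\infty$, uniformly in $k$, $\rho$ and the dimension.*

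*Proof.* Put $\gamma=\delta/100$. All $o(1)$ terms below refer to $T\to\infty$ and are uniform in the stated sense.

**Step 1: filtering the joint state.** Take $\tau=\gamma$ and $L=\lceil4/\gamma^4\rceil$. Split the copies into groups of $L+L^2$, and discard any remainder. In each group, use $L$ pairs as a pool to test the other $L^2$ pairs, now with $\xi=\rho$. For large $k$, at least $(1-\gamma)k$ copies are tested.

The Kraus operators of a test are linear combinations of permutations of $L+1$ pairs. On Alice's side they act only on the registers $[\lambda]$, and they preserve $\lambda$. She can therefore split off the register $\bigoplus_{\lambda\vdash L+1}[\lambda]$ isometrically and teleport it to Bob. He performs the test and teleports it back, and she undoes the isometry. This costs at most $C:=2\lceil\log(L+1)!\rceil$ ebits per test, in any dimension.

Let $I$ be the set of accepted copies, and $\omega_I$ their unnormalized state for this outcome. Averaged over its outcome, each test preserves $\rho^{\otimes k}$. Therefore
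$$\omega_I\le\rho^{\otimes I}.\tag{S2}$$

Let $\Pi$ project onto the eigenvalues of $\rho$ above $\gamma$, so that $\operatorname{rank}\Pi\le1/\gamma$. Let $Q$ project onto the eigenvalues of $\rho_B$ that are at most $\theta:=1/(\gamma^2T)$.

On acceptance, the ideal filter outputs $\rho'=g(\rho)^2\rho$. This operator is supported on $\Pi$ and satisfies $\rho'\ge\rho-2\gamma\mathbb 1$. Let $v$ attain $F_T(\rho)$. Since $\operatorname{rank}(\mathbb 1_B-Q)\le\gamma^2T$, we have $\|v-Qv\|\le\gamma$, and so
$$\operatorname{Tr}Q\rho'\ge\langle v|Q\rho'Q|v\rangle\ge f-4\gamma .$$

By Lemma S2, each tested copy, jointly with its outcome, is within distance $\gamma$ of the ideal one. Later tests do not touch it. The groups are independent and of bounded size. By Chebyshev's inequality, each of the following hypothetical measurements gives the stated result with probability $1-o(1)$:

1. Measuring $\Pi$ on the accepted copies finds at most $2\gamma k$ of them outside $\Pi$.
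2. Measuring $Q$ on the accepted copies finds at least $b:=\lceil(f-7\gamma)k\rceil$ of them inside $Q$.

Alice and Bob now apply $\mathcal S_{|I|}$ to the accepted copies, and obtain labels $\lambda$ and $\mu$ respectively.

**Step 2: the joint state lies in a small known subspace.** Work in an eigenbasis of $\rho$. A string with at most $2\gamma k$ letters outside $\Pi$ has at most
$$H:=\gamma^{-k}k^{2\gamma k}$$
rearrangements. Under simultaneous permutations of the pairs, the span of these strings thus contains only irreducible representations $[\nu]$ with $d_\nu\le H$.

Let $\mathcal V_{\lambda\mu}\subseteq[\lambda]\otimes[\mu]$ be the sum of all such isotypic components. The projector onto these components belongs to the group algebra, so the Schur channels preserve its expectation. By property 1, the state lies in $\mathcal V_{\lambda\mu}$ with probability $1-o(1)$.

The multiplicity $g_{\lambda\mu\nu}$ of $[\nu]$ in $[\lambda]\otimes[\mu]$ is symmetric in its indices. Thus $g_{\lambda\mu\nu}d_\lambda\le d_\mu d_\nu$ and $g_{\lambda\mu\nu}d_\mu\le d_\lambda d_\nu$, which together give $g_{\lambda\mu\nu}\le d_\nu$. There are at most $2^k$ partitions $\nu$, so
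$$\dim\mathcal V_{\lambda\mu}\le r:=2^kH^2 .$$

**Step 3: Bob's register is large.** Put $D=(\gamma^2/36)^kT^b$ and $\zeta=Q\rho_B$. We claim that $d_\mu\ge D$ with probability $1-o(1)$.

For a set $J$ of Bob's systems, let $P_J$ project onto the irreducible representations of its permutation group that have dimension below $D$. If $J\subseteq I$, then $P_I\le P_J$, because restriction cannot increase the dimension of a constituent.

The projector $\Theta_I$ of property 2 commutes with $P_I$, and
$$\Theta_I\,\rho_B^{\otimes I}\le\sum_{J\subseteq I,\ |J|=b}\zeta^{\otimes J}\otimes\rho_B^{\otimes I\setminus J}.$$
There are at most $3^k$ pairs $J\subseteq I$. Using (S2), we obtain
$$\Pr[d_\mu<D]\le o(1)+3^k\sum_{\kappa\vdash b,\ d_\kappa<D}d_\kappa\,s_\kappa(\zeta)\le o(1)+6^kD\max_{\kappa\vdash b}s_\kappa(\zeta),$$
where $s_\kappa$ is the Schur polynomial.

We have $\operatorname{Tr}\zeta^j\le\theta^{j-1}$. The Cauchy identity then gives
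$$\sum_{\kappa\vdash b}s_\kappa(\zeta)^2=\frac1{b!}\sum_{\pi\in\mathfrak S_b}\big(\operatorname{Tr}\pi\zeta^{\otimes b}\big)^2\le\frac1{b!}\prod_{i=0}^{b-1}(1+i\theta^2)\le\Big(\frac eb+e\theta^2\Big)^b .$$
As $\gamma T^2\le b\le k$, it follows that $s_\kappa(\zeta)\le(3/\gamma^2)^kT^{-b}$. Hence $\Pr[d_\mu<D]\le o(1)+2^{-k}$.

**Step 4: decoding.** We use one decoder for the whole subspace, an idea taken from universal Schur coding [7, 8]. Suppose that $d_\mu\ge D$ and $\mathcal V_{\lambda\mu}\neq0$, and let $\omega$ be the maximally mixed state on $\mathcal V_{\lambda\mu}$. By Schur's lemma, both of its marginals are maximally mixed. In particular, $d_\mu\le r\,d_\lambda$.

Set $x=2^{-k}r^{-4}$ and $\ell=\lfloor\log(xD/r)\rfloor$. Then $2^\ell r/d_\mu\le x$ and $2^\ell/d_\lambda\le x$. By (D), an LOCC map extracts $\ell$ ebits from $\omega$ with error at most $4x^{1/4}$.

Every state supported on $\mathcal V_{\lambda\mu}$ is at most $r\omega$. On any such state, the output of the same map has overlap with $\Phi^{\otimes\ell}$ at least
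$$1-4rx^{1/4}=1-4\cdot2^{-k/4}.$$
By Steps 2 and 3 and the gentle measurement lemma, the total error is $o(1)$.

Finally, since $k\le T^3$,
$$\ell\ge b\log T-20\gamma k\log k-O_\gamma(k)\ge(f-67\gamma)k\log T-O_\gamma(k).$$
For large $T$ this exceeds $(f-\delta)k\log T$. ∎

**Corollary S6.** *For all $f\in(0,1]$ and $R>0$ there is $K_0(f,R)\ge2$ such that, for every integer $K\ge K_0(f,R)$ and in every dimension, $F_K(\rho)\ge f$ implies $e_{K^2}(\rho)\ge R$.*

*Proof.* Use Lemma S5 with $\delta=f/2$, $T=K$ and $k=K^2$. Its protocol also works on $\bar\rho_k$, and has error at most $1/8$ for large $K$. By (C) and (B), $e_k(\rho)\ge\frac f4\log K-3-C$. ∎

## VI. Proofs of Theorem 2 and Corollary 3 of the main text

Write $E^*=\lim_{\varepsilon\to0}\inf_{\mathcal X}E_\varepsilon$. The limit exists by monotonicity.

**Lower bound.** Let $\mathcal X$ be any family. We may assume $E^*>0$. Let $0<R'<R<E^*$, and choose $\varepsilon\in(0,1)$ such that $E_\varepsilon\ge R$ on $\mathcal X$. Put $f=(\varepsilon/8)^2$, and fix $K\ge K_0(f,R)$ with $8/\sqrt K\le\varepsilon/2$. Let $k$ be given by Lemma S3, and take $\rho\in\mathcal X$.

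If $F_K(\rho)\ge f$, then $e_{K^2}(\rho)\ge R$ by Corollary S6.

If $F_K(\rho)<f$, the state $\sigma$ of Lemma S4 satisfies $\|\sigma-\rho\|_\infty\le\varepsilon$. Then $E_D(c_K(\rho))\ge E_D(\sigma)\ge R$, and Lemma S3 gives $e_k(\rho)\ge R'$.

In both cases, (S1) gives $e_{kK^2}(\rho)\ge R'$. By Lemma S1, $\hat E_D(\mathcal X)\ge R'$. Hence $\hat E_D(\mathcal X)\ge E^*$.

**Upper bound.** Let $\mathcal X$ be invariant. We may assume $\hat E_D(\mathcal X)>0$. Let $0<R<\hat E_D(\mathcal X)$ and $\gamma>0$. By Lemma S1, there is $n$ such that $e_n\ge R$ on $\mathcal X$.

By (A), $E_D$ is uniformly continuous on the output space of $\Omega_n$. Lemma 1 therefore provides $\delta\in(0,1)$ such that
$$e_n(\sigma)\ge R-\gamma\tag{S3}$$
whenever $\sigma$ has the same marginals as some $\rho\in\mathcal X$ and $\|\sigma-\rho\|_\infty\le\delta$.

Put $f=(\delta/8)^2$, and fix $K\ge K_0(f/2,R)$ with $8/\sqrt K\le\delta/2$. Let $\varepsilon\le f/2$. Take $\rho\in\mathcal X$ and any state $\rho'$ with $\|\rho'-\rho\|_\infty\le\varepsilon$.

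If $F_K(\rho)\ge f$, then $F_K(\rho')\ge f/2$. Corollary S6 and (S1) give $E_D(\rho')\ge R$.

If $F_K(\rho)<f$, then (S3) applies to the state $\sigma$ of Lemma S4, so
$$E_D(c_K(\rho))\ge E_D(\sigma)\ge e_n(\sigma)\ge R-\gamma .$$
Apply to $\rho'$ the local filters $G_A,G_B$ defined by $\rho$, and output $\perp\perp$ unless both accept. The result lives on the same space as $c_K(\rho)$, of local dimension at most $K^2+1$. Its trace distance from $c_K(\rho)$ is at most
$$\|G(\rho'-\rho)G\|_1\le K^4\varepsilon .$$
By (A) and monotonicity, $E_D(\rho')\ge R-2\gamma$ once $\varepsilon$ is below a threshold that depends only on $K$ and $\gamma$.

Thus $E^*\ge R-2\gamma$, which proves Theorem 2. ∎

**Bounded entropy.** Suppose that $S(\rho)\le s$ and $\|\sigma-\rho\|_\infty\le\varepsilon<1$. Let $\Pi$ project onto the eigenvalues of $\rho$ above $\sqrt\varepsilon$. Its rank is at most $1/\sqrt\varepsilon$, and
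$$\operatorname{Tr}(\mathbb 1-\Pi)\rho\le\frac{2s}{\log(1/\varepsilon)},\qquad\|\Pi(\sigma-\rho)\Pi\|_1\le\sqrt\varepsilon .$$
Both states therefore have almost all their weight on $\Pi$. By the gentle measurement lemma, $\|\sigma-\rho\|_1\to0$ as $\varepsilon\to0$, at a speed that depends only on $s$. Since also $\|\cdot\|_\infty\le\|\cdot\|_1$, the two norms give the same limit in Eq. (2). This proves Corollary 3. ∎

## VII. Proof of Theorem 4 of the main text

**Lower bound.** Fix $0<\delta<f/5$, and let $C$ be given by Lemma S5. Fix an integer $K\ge K_0(f,1+C/\delta)$. For $d\ge K$, every admissible state has $F_K(\rho)\ge f$. By Corollary S6 and Lemma S1, $\lceil\delta n\rceil$ copies then yield $Cn$ ebits, with error vanishing as $n\to\infty$ uniformly in $d$ and $\rho$. We may treat these ebits as perfect at the cost of an $o(1)$ error.

Let $n'=n-\lceil\delta n\rceil$ and $T=\min\{d,\sqrt{n'}\}$. Then $T\to\infty$, $n'\ge T^2$ and $F_T(\rho)\ge f$.

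If $n'\le T^3$, apply Lemma S5 to all the remaining copies.

If $n'>T^3$, apply it separately to $N=\lfloor n'/k\rfloor$ blocks of size $k=\lceil T^2\rceil$. The outputs are independent and identical, and each has error at most $\delta$ for large $T$. Since $N\to\infty$, the hashing map (C) makes the total error vanish.

In either case, the yield is eventually at least $(1-5\delta)(f-\delta)\,n'\log T$. Letting $\delta\to0$ proves the lower bound.

**Upper bound.** Now put $T=\min\{d,\sqrt n\}$, and let $\Phi_d$ be maximally entangled. The state $\rho=f\Phi_d+(1-f)\mathbb 1/d^2$ and all its local rotations are admissible. So a protocol that produces $m$ ebits has error at most $\varepsilon$ on $\bar\rho_n$.

The state $\bar\rho_n$ is a mixture of states consisting of $s$ jointly twirled copies of $\Phi_d$ and $n-s$ maximally mixed pairs, where $s$ is binomial with mean $fn$. The twirled part can be prepared locally from $\Omega_s(\Phi_d)$. Its Schmidt number is therefore at most the largest $d_\lambda$ that occurs, and
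$$d_\lambda\le\min\{d^s,\sqrt{s!}\}\le T^s .$$

LOCC cannot increase the Schmidt number, and a state of Schmidt number $q$ has overlap at most $q2^{-m}$ with $\Phi^{\otimes m}$ [15]. For every $\delta>0$, we have $s\le(f+\delta)n$ with probability $1-o(1)$. Thus
$$1-\varepsilon\le o(1)+2^{-m}T^{(f+\delta)n},$$
which gives $m\le(f+\delta)\,n\log T+O(1)$. ∎

## References

[1] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, *Mixed-state entanglement and quantum error correction*, Phys. Rev. A **54**, 3824 (1996).

[2] S. Tirone, F. A. Mele, V. Giovannetti, and L. Lami, *Universal entanglement distillation*, arXiv:2609.40080.

[3] R. Takagi, K. Watanabe, T. Matsuura, H. Arai, and M. Hayashi, *Universal distillation of quantum entanglement*, arXiv:2609.40215.

[4] K. Matsumoto and M. Hayashi, *Universal distortion-free entanglement concentration*, Phys. Rev. A **75**, 062338 (2007).

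[5] S. Aaronson et al., *Quantum pseudoentanglement*, arXiv:2211.00747.

[6] L. Leone, J. Rizzo, J. Eisert, and S. Jerbi, *Entanglement theory with limited computational resources*, arXiv:2502.12284.

[7] J. Rizzo, F. Girardi, L. Lami, J. Eisert, and L. Leone, *Universal quantum coding*, arXiv:2609.38038.

[8] T. Utsumi, J. Rizzo, R. Takagi, and L. Leone, *Computational entanglement distillation beyond pure states: efficient protocols and fundamental limitations*, arXiv:2610.06787.

[9] S. Lloyd, M. Mohseni, and P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. **10**, 631 (2014).

[10] K. G. H. Vollbrecht and M. M. Wolf, *Efficient distillation beyond qubits*, Phys. Rev. A **67**, 012303 (2003).

[11] J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, *Sample-optimal tomography of quantum states*, IEEE Trans. Inf. Theory **63**, 5628 (2017).

[12] L. Schmitt and D. Sutter, *Distillable entanglement is continuous*, arXiv:2610.35722.

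[13] M. Horodecki, J. Oppenheim, and A. Winter, *Quantum state merging and negative information*, Commun. Math. Phys. **269**, 107 (2007).

[14] A. Okounkov, *On the representations of the infinite symmetric group*, arXiv:math/9803037.

[15] B. M. Terhal and P. Horodecki, *Schmidt number for density matrices*, Phys. Rev. A **61**, 040301(R) (2000).
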